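# The Cost of Training a Planar Quantizer by the Method of k-Means

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A k-level quantizer is designed by exactly minimizing the mean-squared error over n independent observations on a planar source. The source has a positive Lipschitz density on a bounded Lipschitz domain S, and the ratio n/k tends to infinity no faster than k^{1/4}. The expected excess distortion is shown to be asymptotic to 20|S| log(n/k)/(39πn). The expected distortion on the training sequence falls below the optimum by asymptotically the same amount.**

## I. Introduction

How many training vectors does a quantizer need for each of its levels? The consistency theorem and the central limit theorem for k-means, described by Pollard [19], [20], hold the number of levels fixed while the training sequence grows. A designer with a large codebook needs to know what happens when both grow. This paper answers that question for sources in the plane, with an exact constant.

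For a finite set $A$ of centers, write $f_A(x)=\min_{a\in A}|x-a|^2$. The distortion of $A$ under a distribution $P$ is $W(A;P)=Pf_A$, and $D_k(P)$ is its minimum over sets of at most $k$ centers. Let $P_n$ be the empirical measure of $n$ independent observations on $P$. Let $A_n$ be any measurably chosen set of $k$ centers that minimizes $W(\cdot\,;P_n)$. Call $\beta=n/k$ the training ratio. Bars denote area or cardinality, logarithms are natural, and
$$c_*=\frac{20}{39\pi}.$$

*1 Training Theorem:* Let $P$ be concentrated on the closure $S$ of a bounded Lipschitz domain in $\mathbb R^2$, with a density that is Lipschitz and strictly positive on $S$. If $\beta\to\infty$ with $\beta\le k^{1/4}$, then
$$\mathbb E\,W(A_n;P)=D_k(P)+(c_*+o(1))\,|S|\,\frac{\log\beta}{n},$$
$$\mathbb E\,W(A_n;P_n)=D_k(P)-(c_*+o(1))\,|S|\,\frac{\log\beta}{n}.$$
For the uniform distribution on a square, the restriction may be weakened to $\beta\le k^{1/2}$.

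The ratio $\beta$ may grow arbitrarily slowly. Notice that the correction depends on the source only through the area of its support. For a uniform source, the relative loss is asymptotic to
$$\frac{24\sqrt3}{13\pi}\cdot\frac{\log\beta}{\beta}\approx1.018\,\frac{\log\beta}{\beta}.$$
For large codebooks, a small relative loss $\eta$ therefore calls for about $\eta^{-1}\log(1/\eta)$ training vectors per level.

For fixed $k$, regularity conditions give an excess distortion of order $1/n$ [8], [16], with constants that depend on $k$ through the geometry of the optimum. Rates for the worst case over all bounded sources appear in [4], [17], and [23]. The dependence on training length was studied experimentally in [9], and Kim and Bell [14] bounded the training distortion in terms of the training ratio. Pollard's identification of $D_k^{1/2}$ with a distance in the quadratic Vasershtein metric $\Delta$ allows $k$ to grow [7]. Together with the matching theorem of [1], it bounds the relative loss by a multiple of $(\log n/\beta)^{1/2}$, when that quantity is small. I know of no earlier determination of even the order of the loss for a fixed planar density and growing $k$. The closest analog is the formula $\mathbb E\Delta(P_n,P)^2\sim|S|\log n/(4\pi n)$ for random matching [2], [3].

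The logarithm is related to the instability under symmetry that Pollard discussed in [19, Section IV]. A large hexagonal array of centers can be translated at almost no cost, so it offers little resistance to long waves of displacement. The quadratic approximation behind the central limit theorem assigns the same gain to each octave of wavelengths. At wavelengths of about $\beta^{1/2}$ cells the displacements become as large as a cell, and the gains stop. This heuristic is Larkin's [15] picture of an elastic lattice in a weak random potential. A proof must also exclude gains from defects and from changes in the orientation of the array.

Section II treats the uniform distribution on a square. It computes $c_*$ and constructs a quantizer that achieves the predicted gain. Section III explains why no quantizer gains more. Section IV deduces the training theorem, and Section V contains the deferred proofs.

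The theorem concerns global minima and independent observations. It says nothing about ratios beyond the stated ranges, where my bounds on boundary effects are too crude. The proof is confined to the plane because it needs the optimality of hexagons.

## II. Deforming the Hexagonal Quantizer

Choose units in which a typical cell has area one. In Sections II, III, and V, the set $\Omega$ is a square of side $N$. The observations $X_1,\dots,X_n$ are independent, and $n$ times their common law agrees on $\Omega$ with $\beta$ times Lebesgue measure. Some of them may fall outside $\Omega$. Define
$$\xi(h)=\beta^{-1}\sum_{X_i\in\Omega}h(X_i)-\int_\Omega h,\qquad U=N^2\,\frac{\log\beta}{\beta}.$$
Limits are taken as $\beta\to\infty$, uniformly in $n$ and in $N\ge c_0\beta$, for a fixed $c_0>0$. Thus $N=o(U)$.

A small parameter $\epsilon$ stays fixed as $\beta$ grows. Constants $c$ and $C$ never depend on $\epsilon$, although $o(1)$ terms may. Let $L$ be the power of two for which
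$$\tau=L(\log\beta/\beta)^{1/2}\quad\text{satisfies}\quad\epsilon^3/2<\tau\le\epsilon^3.$$
Then $\log L\sim\frac12\log\beta$, and $\tau^2$ is the share of $U$ belonging to a square of side $L$.

Let $\Lambda$ be the hexagonal lattice whose cell $H$ has area one, and put $\kappa=\int_H|x|^2=5/(18\sqrt3)$. For a convex polygon $V$ with $m$ sides and a point $a\in V$, define the *excess*
$$e(V,a)=\int_V|x-a|^2dx-2\kappa|V|+\kappa+\kappa(m-6)/120 .$$
This way of localizing Fejes Tóth's hexagon theorem follows [5] and [13].

*2 Lemma:* The excess is nonnegative. Suppose that $V$ lies within distance $R$ of $a$, and that $e(V,a)$ is small enough, depending on $R$. Then $V$ is a hexagon. The reflections of $a$ in its sides lie within $Ce(V,a)^{1/2}$ of the six neighbors of $a$ in some rigid copy of $\Lambda$ through $a$.

*Proof:* A right triangle with area $s$ and acute angle $\alpha$ at $a$ has second moment $s^2/\gamma(\alpha)$ about $a$, where
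$$\gamma(\alpha)=\frac{3\sin2\alpha}{4+2\cos2\alpha}.$$
At $\pi/6$, the values of $\gamma,\gamma',\gamma''$ are $3\sqrt3/10$, $24/25$, and $-24\sqrt3/125$.

The classical moment lemma [10], [18] states that $\int_V|x-a|^2\ge c_m|V|^2$, where $c_m=1/(2m\gamma(\pi/m))$. Equality holds only for a regular polygon centered at $a$. Minimizing over $|V|$ gives
$$e/\kappa\ge1-\kappa/c_m+(m-6)/120.$$
Here $c_3>c_4=1/6$, $c_5>0.16185$, $c_6=\kappa<0.16038$, and $c_m\ge1/(2\pi)$ for all $m$. The right side is therefore zero for $m=6$ and exceeds $1/2000$ otherwise. By compactness, a small excess forces $V$ to be close to a regular hexagon of area one centered at $a$.

Cut such a hexagon into twelve right triangles, with areas $s_i$ and angles $\alpha_i$ at $a$. Since $12\kappa\gamma(\pi/6)=1$,
$$e=\sum_i\frac{(s_i-\kappa\gamma(\alpha_i))^2}{\gamma(\alpha_i)}+\kappa^2\Big(12\gamma(\pi/6)-\sum_i\gamma(\alpha_i)\Big).\tag{1}$$
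The angles sum to $2\pi$, and $\gamma''(\pi/6)<0$. Hence $e\ge c\sum_i[(\alpha_i-\pi/6)^2+(s_i-1/12)^2]$. The angles and areas determine the six reflections smoothly, up to a rotation. □

Now move each site $j\in\Lambda$ to $j+v_j$, and write $f_v$ for the squared distance to the displaced lattice. With $\mu$ running over the six neighbors of the origin, put
$$|\nabla v|_j^2=\sum_\mu|v_{j+\mu}-v_j|^2.$$
Let $\|\nabla v\|_r$ be the $\ell^r$ norm of $|\nabla v|_j$. A norm without a subscript is an $\ell^2$ norm. When all increments are small, the excess of the $j$th cell is a smooth nonnegative function of the six increments at $j$. It vanishes when they do, so it has the form
$$e_j(v)=q_j(v)+O(|\nabla v|_j^3),\tag{2}$$
with $q_j$ a nonnegative quadratic form. By 2 Lemma, this form vanishes exactly on the increments of an infinitesimal rotation.

For a linear displacement $v_j=Bj$, let $\pm\sigma$ be the eigenvalues of the traceless symmetric part of $B$. Then
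$$q_j(v)=\kappa\big[(\operatorname{tr}B)^2+\tfrac65\sigma^2\big].\tag{3}$$
(A continuum energy for deformed hexagonal quantizers was derived in [6].) To check (3), note that sixfold symmetry excludes a cross term, and that a dilation has excess $\kappa(|V|-1)^2$.

Under a pure shear, the twelve right triangles keep a common hypotenuse. Their angles are the complements of the angles of a lattice triangle, each taken four times. To first order, a direction $\phi$ turns by $-\sigma\sin2\phi$ and the area is unchanged. It follows that $\sum_i(\delta\alpha_i)^2=18\sigma^2$ and $\delta s_i=\delta\alpha_i/(6\sqrt3)$. Substitution in (1) gives $18\sigma^2(\kappa/25+2\kappa/75)=6\kappa\sigma^2/5$.

Take Fourier transforms on $\Lambda$, integrating over the dual torus with the probability measure $d\omega/(2\pi)^2$. Then $\sum_jq_j(v)=\int\hat v^*M\hat v$ for a smooth Hermitian matrix $M(\omega)$. The increments $(e^{i\omega\cdot\mu}-1)u$ of a plane wave are all parallel to $u$, so they cannot form a nonzero infinitesimal rotation. Thus $M(\omega)$ is positive definite for $\omega\ne0$. By (3),
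$$M(\omega)=\kappa\big(\omega\omega^{\mathsf T}+\tfrac3{10}|\omega|^2I\big)+O(|\omega|^3).$$

Let $\chi$ be a smooth even function with values in $[0,1]$ and $|\nabla\chi|\le CL$. Require it to equal zero for $|\omega|\le1/L$ and one for $|\omega|\ge2/L$. For $r=1,2$,
$$\frac\kappa2\int\chi^r\operatorname{tr}M^{-1}=\frac12\Big(\frac{10}{13}+\frac{10}3\Big)\frac{\log L}{2\pi}+O(1)=(c_*+o(1))\log\beta.\tag{4}$$
This is the source of the constant. Write $G$ for the matrix kernel on $\Lambda$ whose transform is $\chi M^{-1}$.

*3 Theorem:* There is a set $A^\circ$ of at most $N^2+CN$ centers, depending on the sample, such that $f_{A^\circ}\le C$ on $\Omega$ and
$$\mathbb E\,\beta^{-1}\sum_{X_i\in\Omega}f_{A^\circ}(X_i)\le\kappa N^2-(c_*-o(1))U.$$

*Proof:* If $j+H\subset\Omega$, put $g_j=\beta^{-1}\sum_{X_i\in j+H}(X_i-j)$. Otherwise put $g_j=0$. The nonzero $g_j$ are centered and uncorrelated, with covariance $\kappa I/(2\beta)$. Let $\psi=G*g$, and let $v_j$ be the projection of $\psi_j$ onto the disk of radius $\epsilon$. Take for $A^\circ$ the points $j+v_j$ with $j$ within distance 2 of $\Omega$.

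Let $\psi'$ and $v'$ be the fields computed from $X_1,\dots,X_{n-1}$. Let $v^x$ be the displacement computed from these observations and an extra one at $x$. The expectation in the theorem equals
$$\mathbb E\int_\Omega f_{v'}+\int_\Omega\mathbb E\,[f_{v^x}(x)-f_{v'}(x)]\,dx.\tag{5}$$

Plancherel's identity gives $\mathbb E|\psi'_j|^2\le CL^2/\beta=o(1)$ and $\mathbb E|\nabla\psi'|_j^2\le C\log\beta/\beta$. Each increment of $\psi'$ is a sum of independent centered terms bounded by $C/\beta$, so also $\mathbb E|\nabla\psi'|_j^4\le C(\log\beta/\beta)^2$. By Cauchy–Schwarz, the projection changes $\mathbb Eq_j$ by only $o(\log\beta/\beta)$. Sum (2) over the cells of $A^\circ$ in the displaced lattice and use (4). The first term of (5) is at most
$$\kappa N^2+CN+(c_*+C\epsilon+o(1))U.$$

An observation at $x\in j+H\subset\Omega$ changes $\psi$ by $\beta^{-1}G(\cdot-j)(x-j)$. The integrand in the second term of (5) is therefore always $O(\log\beta/\beta)$. Suppose that $x$ is farther than $C\epsilon$ from the boundary of $j+H$, and that $|\psi'_j|\le\epsilon/2$. The latter event has probability $1-o(1)$. The nearest center then has index $j$ for both fields, and
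$$f_{v^x}(x)-f_{v'}(x)=-2\beta^{-1}(x-j)\cdot G(0)(x-j)+O(\epsilon\log\beta/\beta).$$
The main term integrates over $j+H$ to $-\kappa\beta^{-1}\operatorname{tr}G(0)$. By (4), the second term of (5) is at most $-(2c_*-C\epsilon-o(1))U$. Add the two bounds and let $\epsilon$ decrease slowly enough. □

## III. Representing Quantizers by Displacements

Fix $R$, on which constants may now depend. Let $\mathcal A$ be the class of finite sets $A\subset\Omega$ with $f_A\le R^2$ on $\Omega$. Define
$$\mathcal E(A)=\int_\Omega f_A+\kappa|A|-2\kappa N^2.$$
Let $e_a$ be the excess of the Voronoi cell of $a$ in $\Omega$. By Euler's formula, the cells have at most six sides on average [10]. Hence $\mathcal E(A)\ge\sum_ae_a\ge0$.

The main estimate limits how far the sample can favor any quantizer.

*4 Theorem:* For each fixed $t>0$,
$$\mathbb E\sup_{A\in\mathcal A}\,[-\xi(f_A)-t\,\mathcal E(A)]\le(c_*/t+o(1))\,U.$$

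The value $t=1$ matches 3 Theorem. Nearby values of $t$ will separate the true distortion from the training distortion.

A general $A$ is not a deformed lattice, but it resembles one wherever its cells have little excess. Define the measure
$$\nu=\sum_{a\in A}e_a\delta_a+(\text{arc length on }\partial\Omega).$$
Its total mass $|\nu|$ is at most $\mathcal E(A)+4N$.

Consider half-open dyadic squares $Q$ that meet $\Omega$ and have side $\ell\in[\ell_0,L]$. Here $\ell_0$ is a large power of two that depends only on $R$. Write $x_Q$ for the center of $Q$, and $B_s$ for the disk of radius $s\ell$ about $x_Q$.

*5 Definition:* The square $Q$ is *good* if $\nu(B_5)\le\epsilon^2$, and *bad* otherwise. A *frame* for $Q$ is a map $T(x)=O(x-x_Q)+z$. The rotation $O$ has an angle in $[0,\pi/3]$ that is a multiple of $\epsilon^3/\ell$, and $z\in\epsilon^3\mathbb Z^2$ has length at most one. The class $\mathcal V(Q,T)$ consists of the displacements of the lattice $T^{-1}\Lambda$ that vanish outside $B_4$ and satisfy $\|\nabla v\|\le C_0\epsilon$.

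The constant $C_0$ is fixed by the next lemma. The notation of Section II carries over to $T^{-1}\Lambda$ by the rigid motion. Summing increments along lattice lines shows that members of $\mathcal V(Q,T)$ satisfy
$$\max_j|v_j|\le\|v\|\le C\ell\|\nabla v\|\le C_1\epsilon\ell.\tag{6}$$
They also satisfy $f_v\le C$ everywhere. Indeed, the piecewise affine extension of $v$ is a contraction, so the displaced lattice triangles cover the plane. Let $J(Q,T)$ be the set of sites farther than $C_1\epsilon\ell$ from the complement of $Q$.

*6 Lemma:* Each good square $Q$ has $B_4\subset\Omega$. It can be assigned a frame $T$ and a displacement $v\in\mathcal V(Q,T)$ so that

a) $f_A=f_v$ on $Q$;

b) $\|\nabla v\|^2\le C(\nu(B_5)+\epsilon^6)$;

c) $\sum_{j\in J(Q,T)}q_j(v)\le\nu(Q)+C\epsilon\|\nabla v\|^2$;

d) the frames of two good squares of side $L$ with a common edge have angles within $C/L$ of each other, modulo $\pi/3$.

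For a fixed frame, the sampling error can be controlled uniformly over displacements.

*7 Lemma:* Let $Q\subset\Omega$ have side $\ell\in[\ell_0,L]$, and let $T$ be a frame for it. For large $\beta$,
$$\mathbb E\sup_{v\in\mathcal V(Q,T)}|\xi(f_v1_Q)|\le C\tau\ell/L.\tag{7}$$
If $\ell=L$, the random variable
$$Y(Q,T)=\sup_{v\in\mathcal V(Q,T)}\Big[-\xi(f_v1_Q)-t\sum_{j\in J(Q,T)}q_j(v)-3\sqrt\epsilon\,\|\nabla v\|^2\Big]$$
satisfies, uniformly in $Q$ and $T$,
$$\mathbb EY(Q,T)\le(c_*/t+C\sqrt\epsilon+o(1))\,\tau^2.\tag{8}$$

The proof of 4 Theorem uses (8) on the good squares of side $L$. Bad squares are subdivided, and their own excess pays for the cruder bound (7). Property d) prevents the quantizer from choosing a favorable orientation separately in each good square.

## IV. From Squares to General Densities

This section proves the training theorem. Return to the original units, with $\beta=n/k$. Constants may depend on $P$. Call a quantity *negligible* if its expected absolute value is $o(\log\beta/n)$. Since $\beta\le k^{1/4}$, anything of order $k^{-5/4}$ is negligible.

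First, every probability measure $P'$ on $S$ satisfies
$$D_{j-1}(P')\le D_j(P')+C/j^2\qquad(j\ge4).\tag{9}$$
Assume that $P'$ has at least $j$ support points, since otherwise there is nothing to prove. More than half of the $j$ optimal clusters have mass at most $2/j$. Their centers are cluster means, so they lie in the convex hull of $S$. Two of these centers must be within $C/\sqrt j$ of each other. Assigning one cluster to the center of the other costs its mass times that distance squared.

Next, fill any large holes in $A_n$. For $x\in S$, let $\rho(x)$ be the smallest radius of a closed disk about $x$ with $P_n$ measure at least $1/k$. If $d=\operatorname{dist}(x,A_n)\ge2\rho(x)$, adding the center $x$ saves at least $d(d-2\rho(x))/k$. By (9),
$$\operatorname{dist}(x,A_n)\le2\rho(x)+C/\sqrt k.$$
A disk of radius $s\le\operatorname{diam}S$ about a point of $S$ has $P$ measure at least $cs^2$. Chernoff's bound therefore gives, for all $r$ above some constant,
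$$\Pr\{\operatorname{dist}(x,A_n)>r/\sqrt k\}\le e^{-c\beta r^2}.\tag{10}$$

Take a large constant $r_1$. Form $A_n^+$ by adding to $A_n$ a maximal $k^{-1/2}$-separated set of points of $S$ farther than $r_1/\sqrt k$ from $A_n$. Then $f_{A_n^+}\le C/k$ on $S$. The added points have disjoint neighborhoods in $S$ of area at least $c/k$. Also, $f_{A_n^+}$ differs from $f_{A_n}$ only where $\operatorname{dist}(x,A_n)>r_1/(2\sqrt k)$. Integrating (10) gives
$$\mathbb E|A_n^+|\le k+Cke^{-c\beta},\qquad\mathbb E\,P(f_{A_n}-f_{A_n^+})\le Ce^{-c\beta}/k.\tag{11}$$
The same use of (9) shows that a population optimum has $f_A\le C/k$ on $S$, with no additions.

Now take the squares $\Omega$ of a grid of mesh $k^{-1/4}$ that lie in $S$. The uncovered part $S_0$ lies in a boundary layer of area $O(k^{-1/4})$. Replace the density on each $\Omega$ by its average $p_\Omega$. A sample from the new law can be coupled with the original sample so that each observation changes with probability $O(k^{-1/4})$. For sets with $f_A\le C/k$ on $S$, this changes the population and empirical distortions by uniformly negligible amounts.

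Put $Z=\sum_\Omega p_\Omega^{1/2}|\Omega|$, and magnify areas in $\Omega$ by the factor $kp_\Omega^{1/2}/Z$. Each magnified square fits the setting of Section II. Its side $N_\Omega$ has order $k^{1/4}$, and its intensity is $\beta_\Omega=\beta Zp_\Omega^{1/2}$. Distortions convert back to the original units through the common factor $u=Z^2/k^2$. Moreover,
$$\sum_\Omega N_\Omega^2=k,\qquad u\sum_\Omega U_\Omega=\sum_\Omega\frac{|\Omega|\log\beta_\Omega}{n}\sim w_n,\quad\text{where } w_n=|S|\frac{\log\beta}{n}.$$

Combine the sets from 3 Theorem with a $k^{-1/2}$-net of $S_0$. This uses $k+O(k^{3/4})$ centers. By (9), removing the surplus has negligible cost. Thus
$$\mathbb E\,W(A_n;P_n)\le\kappa Z^2/k-(c_*-o(1))\,w_n.\tag{12}$$
Using undisplaced lattices instead gives $D_k(P)\le\kappa Z^2/k+o(w_n)$.

In the other direction, let $A$ be any set with $f_A\le C/k$ on $S$. In each magnified square, let $A_\Omega$ consist of the centers interior to that square, together with $O(N_\Omega)$ boundary points spaced at most one unit apart. Then $A_\Omega\in\mathcal A$ for a fixed $R$. Distances to the nearest center change only in strips of bounded width along the edges. In the original units, these strips have total area $O(k^{-1/4})$. At most $O(k^{3/4})$ centers have been added. Up to uniformly negligible terms, therefore,
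$$0\le u\sum_\Omega\mathcal E(A_\Omega)\le Pf_A-\kappa Z^2/k+\kappa u(|A|-k),\tag{13}$$
$$(P-P_n)f_A=-u\sum_\Omega\xi_\Omega(f_{A_\Omega}).\tag{14}$$
Applying (13) to a population optimum completes the proof that $D_k(P)=\kappa Z^2/k+o(w_n)$.

Define
$$x_n=\frac{\mathbb E\,W(A_n;P)-D_k(P)}{w_n},\qquad y_n=\frac{\mathbb E\,[W(A_n;P)-W(A_n;P_n)]}{w_n}.$$
Apply (13), (14), and 4 Theorem to $A_n^+$. Pass back to $A_n$ by (11) and the inequality $f_{A_n^+}\le f_{A_n}$. Together with (12), this yields, for each $t>0$,
$$x_n+c_*-o(1)\le y_n\le t\,x_n+c_*/t+o(1).$$
For $t<1$ it follows that $\limsup x_n\le c_*/t$. For $t>1$ it follows that $\liminf x_n\ge c_*/t$. Hence $x_n\to c_*$. The choice $t=1$ gives $y_n-x_n\to c_*$. These are the two assertions of the theorem.

For the uniform distribution on a square, use the single square $\Omega=S$. Then $N=\sqrt k$, and the errors of order $k^{-5/4}$ become errors of order $k^{-3/2}$. The argument applies whenever $\beta\le\sqrt k$. □

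## V. Proofs of the Results of Section III

Three published inequalities are needed.

The first is the rigidity estimate of Friesecke, James, and Müller [12]. For a Lipschitz map $y$ from a disk $B$ into $\mathbb R^2$, there is a rotation $O$ such that
$$\int_B|\nabla y-O|^2\le C\int_B\operatorname{dist}(\nabla y,SO(2))^2,$$
with an absolute constant $C$. Its application to nearly hexagonal arrays follows Theil [21].

The second is the Sudakov–Fernique comparison, in the form given by Vitale [22]. Suppose that centered separable Gaussian processes satisfy $\mathbb E(Z_v-Z_w)^2\le\mathbb E(Z'_v-Z'_w)^2$ for all $v,w$. Then, for every nonrandom function $b$,
$$\mathbb E\sup_v(Z_v-b(v))\le\mathbb E\sup_v(Z'_v-b(v)).$$

The third is Freedman's inequality [11]. Suppose that a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$. Then it exceeds $x>0$ with probability at most $\exp(-x^2/(2V+2bx))$.

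*Proof of 6 Lemma:* If $\partial\Omega$ came within $5\ell-1$ of $x_Q$, then $\nu(B_5)$ would be at least one. The disk of that radius therefore lies in $\Omega$.

By 2 Lemma, every cell meeting $B_{4.8}$ is nearly a regular hexagon. Exactly three cells meet at each vertex in this region, since all the angles are near $2\pi/3$. The corresponding Delaunay triangles cover $B_{4.5}$, with six triangles around each center.

The six triangles around a center can be mapped onto those around a site of $\Lambda$, affinely on each triangle and preserving orientation. Two overlapping maps of this kind differ by a symmetry of $\Lambda$. Because a disk is simply connected, they continue to a single map $y$ on $B_{4.5}$. This map is unique up to an orientation-preserving symmetry of $\Lambda$.

On a triangle with vertex $a$, 2 Lemma gives $\operatorname{dist}(\nabla y,SO(2))^2\le Ce_a$. The rigidity estimate and Poincaré's inequality now provide a rigid motion $T_0$ with
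$$\int_{B_4}\big(|\nabla y-\nabla T_0|^2+\ell^{-2}|y-T_0|^2\big)\le C\nu(B_5).$$
Compose with a symmetry of $\Lambda$ so that $T_0$ has angle in $[0,\pi/3)$ and $T_0(x_Q)\in H$. Round $T_0$ to a frame $T$. The function $h(x)=T^{-1}y(x)-x$ satisfies
$$\int_{B_4}\big(|\nabla h|^2+\ell^{-2}|h|^2\big)\le C(\nu(B_5)+\epsilon^6).\tag{15}$$

Since $h$ is affine on triangles of area near $1/2$, it obeys $|\nabla h|\le C\epsilon$ and $|h|\le C\epsilon\ell$ on $B_{3.5}$. Thus $x\mapsto x+h(x)$ is injective there, and its image contains $B_3$. It maps triangles onto lattice triangles. Each site $j$ of $T^{-1}\Lambda$ in $B_3$ is therefore the image of one center $a_j$, and neighboring sites come from neighboring centers.

Put $v_j=\phi(j)(a_j-j)$, where $\phi$ is a $C/\ell$-Lipschitz cutoff equal to one on $B_{2.5}$ and zero outside $B_3$. Inequality (15) gives b), and hence $v\in\mathcal V(Q,T)$ for a suitable $C_0$.

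The displaced lattice and $A$ have the same points in $B_2$, which gives a). For $j\in J(Q,T)$, the center $a_j$ lies in $Q$ by (6). Summing (2) over these sites gives c).

Finally, consider two adjacent good squares of side $L$. On the intersection of their disks $B_4$, their maps $y$ differ by a symmetry of $\Lambda$. This intersection has area at least $L^2$. Comparing the two bounds (15) gives d). □

*Proof of 7 Lemma:* Let $j(x)$ be the site nearest to $x$. Define a remainder $r_v$ by
$$f_v(x)=f_0(x)-2(x-j(x))\cdot v_{j(x)}+r_v(x).\tag{16}$$

Start with the increments of $f_v$ and $r_v$. Call the sample *regular* if each square of a grid of mesh $\epsilon$ contains at most $2\beta\epsilon^2$ of the observations in $Q$. Regularity fails with probability at most $C(L/\epsilon)^2e^{-\beta\epsilon^2/3}$. For a regular sample and $v,w\in\mathcal V(Q,T)$, I claim that
$$\sum_{X_i\in Q}(f_v-f_w)^2(X_i)\le C\beta\sum_j|v_j-w_j|^2,\tag{17}$$
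$$\sum_{X_i\in Q}(r_v-r_w)^2(X_i)\le C\beta\sum_j(\epsilon+|v_j|+|w_j|)\,|v_j-w_j|^2.\tag{18}$$

Put $d=w-v$ and $z=v+sd$, for $0\le s\le1$. By Jensen's inequality, it suffices to bound the sums of squared derivatives with respect to $s$. At a point $x$, let $i$ index a nearest displaced site, and let $j=j(x)$. For almost every $s$, the derivative of $f_z(x)$ is $-2(x-i-z_i)\cdot d_i$. Here $|x-i-z_i|\le C$, so each index serves at most $C\beta$ observations. This proves (17).

The derivative of $r_z(x)$ is $-2(x-i-z_i)\cdot d_i+2(x-j)\cdot d_j$. If $i=j$, then $|z_j|\le C$, and the squared derivative is at most $C|z_j||d_j|^2$. If $i\ne j$, it is at most $C(|d_i|^2+|d_j|^2)$. It remains to show, for each site $m$, that at most $C\beta(\epsilon+|z_m|)$ observations have $i\ne j$ and $m\in\{i,j\}$.

This is clear when $|z_m|>1$. Otherwise,
$$|i-j|\le C+|z_i|\le C+|z_m|+C\epsilon|i-j|,$$
so $|i-j|\le C$. Both $|z_i|$ and $|z_j|$ are then at most $|z_m|+C\epsilon$. The displacement has changed the nearest index from $j$ to $i$, so $x$ lies within $C(\epsilon+|z_m|)$ of the bisector of $i$ and $j$. These points fill a bounded number of strips of bounded length. Regularity gives the required count, and (18) follows.

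Next use the usual symmetrization by an independent copy of the sample. For functions $h_v$ on $Q$, a nonrandom penalty $b(v)$, and independent standard normal variables $\zeta_i$, it gives
$$\mathbb E\sup_v[\pm\xi(h_v1_Q)-b(v)]\le\mathbb E\sup_v\Big[\frac C\beta\sum_{X_i\in Q}\zeta_ih_v(X_i)-b(v)\Big].$$
Take $h_v=f_v-f_0$ with $b=0$, or $h_v=r_v$ with $b(v)=\sqrt\epsilon\|\nabla v\|^2$. These functions are bounded by $CL$, so irregular samples contribute less than any negative power of $\beta$.

Condition on a regular sample and apply the Gaussian comparison. For vectors $a$ and $a'$, the quantities $(|a|+|a'|)|a-a'|^2$ and $\big||a|^{1/2}a-|a'|^{1/2}a'\big|^2$ agree up to constant factors. By (17) and (18), the two Gaussian processes may therefore be replaced by
$$\frac C{\sqrt\beta}\sum_j\eta_j\cdot v_j\qquad\text{and}\qquad\frac C{\sqrt\beta}\sum_j\big(\sqrt\epsilon\,\eta_j\cdot v_j+\eta_j'\cdot|v_j|^{1/2}v_j\big),\tag{19}$$
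respectively. The $\eta_j$ and $\eta'_j$ are independent standard normal vectors, indexed by the sites in $B_4$.

To bound these processes, let $w$ be any field supported in $B_4$. Sum its increments along a lattice path that follows a ray from $j$, and average over the direction of the ray. This expresses $w_j$ as a combination of edge increments. An edge at distance $s$ from $j$ has a coefficient bounded by $C/(1+s)$.

Consequently, $\sum_j\eta_j\cdot w_j$ is a combination of $O(\ell^2)$ increments, with normal coefficients of variance $O(\log\ell)$. Let $F$ be the $\ell^4$ norm of those coefficients. Then, simultaneously for all such $w$,
$$\Big|\sum_j\eta_j\cdot w_j\Big|\le F\|\nabla w\|_{4/3},\qquad\mathbb EF^2\le C\ell\log\ell.$$
Hölder's inequality and (6) give
$$\|\nabla v\|_{4/3}\le C\sqrt\ell\,\|\nabla v\|,\qquad\|\nabla(|v|^{1/2}v)\|_{4/3}\le C\|v\|^{1/2}\|\nabla v\|\le C\sqrt{\epsilon\ell}\,\|\nabla v\|.$$

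The first process in (19) thus has expected supremum at most $C\ell(\log\beta/\beta)^{1/2}$. Since $\mathbb E|\xi(f_01_Q)|\le C\ell/\sqrt\beta$, this proves (7). From now on let $\ell=L$. The same bounds, followed by maximization over $\|\nabla v\|$, give
$$\mathbb E\sup_v\big[-\xi(r_v1_Q)-\sqrt\epsilon\,\|\nabla v\|^2\big]\le C\sqrt\epsilon\,\tau^2.\tag{20}$$

The linear term of (16) contributes $2\sum_jg_j\cdot v_j$ to $-\xi(f_v1_Q)$, where now
$$g_j=\xi\big((x-j)\,1\{x\in Q,\ j(x)=j\}\big).$$
The joint covariance of these vectors is dominated by that of uncorrelated vectors of covariance $\kappa I/(2\beta)$. These are indexed by the $L^2+O(L)$ sites whose cells meet $Q$.

Put $\psi=G*g$, and let $g^0$ have transform $(1-\chi)\hat g$. Write $q_j(\cdot,\cdot)$ for the bilinear form associated with $q_j$. Plancherel's identity gives
$$\sum_jg_j\cdot v_j=\sum_jq_j(\psi,v)+\sum_jg^0_j\cdot v_j.$$
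Split the first sum according to membership in $J=J(Q,T)$. Cauchy–Schwarz and (6) then yield
$$2\sum_jg_j\cdot v_j-t\sum_{j\in J}q_j(v)-2\sqrt\epsilon\,\|\nabla v\|^2\le\frac1t\sum_jq_j(\psi)+\frac C{\sqrt\epsilon}\Big(\sum_{j\notin J}q_j(\psi)+L^2\|g^0\|^2\Big).\tag{21}$$

By (4), $\mathbb E\sum_jq_j(\psi)\le(c_*+o(1))\tau^2$. The support of $1-\chi$ has area $O(L^{-2})$, so $L^2\mathbb E\|g^0\|^2\le CL^2/\beta=o(\tau^2)$.

For the remaining term, note that $(e^{i\omega\cdot\mu}-1)\chi M^{-1}$ has gradient $O(|\omega|^{-2})$ and vanishes for $|\omega|\le1/L$. Hence
$$\sum_j|\nabla G|_j^2\le C\log\beta,\qquad\sum_j|j|^2|\nabla G|_j^2\le CL^2.$$
Consider the contributions of the individual $g_i$ to $\mathbb E\sum_{j\notin J}q_j(\psi)$, under the dominating covariance. At most $C\epsilon L^2$ of the sites $i$ lie within $\epsilon L$ of a site outside $J$, and each contributes at most $C\log\beta/\beta$. Every other site contributes at most $C/(\epsilon^2\beta)$. The total is at most $(C\epsilon+o(1))\tau^2$.

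Combine (20) and (21), and recall that $\xi(f_01_Q)$ has mean zero. This proves (8). □

The frames depend on the quantizer, so the estimates must hold for all frames at once. A concentration bound makes this possible.

*8 Lemma:* Suppose that $Y$ depends only on the observations in a subset of $\Omega$ of area at most $s$, where $1\le s\le\beta$. Suppose that adding or deleting one observation changes $Y$ by at most $C/\beta$. Then, for a suitable $C'$ and large $\beta$,
$$\mathbb E\big(Y-\mathbb EY-C'\sqrt{s\log\beta/\beta}\,\big)^+\le\beta^{-9}.$$

*Proof:* Reveal the observations one at a time. The martingale increments are $O(1/\beta)$. Each observation falls in the subset with probability at most $\beta s/n$, so the total conditional variance is $O(s/\beta)$. Freedman's inequality gives $\Pr\{Y-\mathbb EY>x\}\le\exp(-c\beta x^2/(s+x))$. Integrate this tail. □

*Proof of 4 Theorem:* Put $K=\lceil\epsilon^{-4}\rceil$, and group the squares of side $L$ into $K\times K$ blocks. A *labeled patch* is an edge-connected set $\Gamma$ of squares, inside one block and inside $\Omega$, together with frames $T_Q$ satisfying property d) of 6 Lemma.

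There are at most $CL/\epsilon^9$ choices for the first frame of a patch. Along a spanning tree, each later frame has at most $C/\epsilon^9$ choices. A block therefore contains at most $C_\epsilon L$ labeled patches, where $C_\epsilon$ does not depend on $\beta$.

By 7 Lemma and 8 Lemma, each of the following inequalities holds up to a nonnegative random error of expectation at most $\beta^{-9}$.

i) For each labeled patch,
$$\sum_{Q\in\Gamma}Y(Q,T_Q)\le(c_*/t+C\sqrt\epsilon+o(1))\,\tau^2|\Gamma|+C\tau|\Gamma|^{1/2}.$$

ii) For each dyadic square $Q\subset\Omega$ of side $\ell\in[\ell_0,L]$, and each frame $T$,
$$\sup_{v\in\mathcal V(Q,T)}|\xi(f_v1_Q)|\le C\tau\ell/L.$$

iii) For each dyadic square $Q$ of side $\ell_0$ that meets $\Omega$,
$$\sup_{A\in\mathcal A}|\xi(f_A1_Q)|\le\epsilon^3.$$

For iii), the functions $f_A$ are uniformly bounded and uniformly Lipschitz on $Q\cap\Omega$. Approximation by a finite set in the uniform norm shows that the expected supremum tends to zero.

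There are at most $C_\epsilon LN^2$ inequalities in all. The sum $\Xi$ of their errors does not depend on $A$, and $\mathbb E\Xi=o(U)$.

Now fix $A\in\mathcal A$. Begin with the squares of side $L$ that meet $\Omega$. Subdivide each bad square into four, stopping on reaching a good square or a square of side $\ell_0$. At any one scale the disks $B_5$ have bounded overlap. Thus there are at most $C|\nu|/\epsilon^2$ bad squares at each scale.

Every terminal good square of side less than $L$ has a bad parent. Apply 6 Lemma and ii) to these squares, and iii) to the terminal bad squares. Apart from the random errors, their total contribution to $-\xi(f_A)$ is at most
$$\frac{C|\nu|}{\epsilon^2}\Big(\epsilon^3+\sum_{\ell<L}\frac{\tau\ell}L\Big)\le C\epsilon|\nu|,\tag{22}$$
where $\ell$ runs over powers of two.

For a good square of side $L$, parts a), b), and c) of 6 Lemma give
$$-\xi(f_A1_Q)\le Y(Q,T_Q)+t\,\nu(Q)+C\sqrt\epsilon\,(\nu(B_5)+\tau^2),\tag{23}$$
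with $C$ now allowed to depend on $t$. Within each block, split these squares into connected components. Each component is a labeled patch.

A patch $\Gamma$ has at least $4|\Gamma|^{1/2}$ boundary edges. Each such edge either lies on the boundary of the block or adjoins a bad square. Therefore
$$\tau\sum_\Gamma|\Gamma|^{1/2}\le C\tau\Big(\frac{N^2}{KL^2}+\frac{|\nu|}{\epsilon^2}\Big)\le C\epsilon\,(U+|\nu|).\tag{24}$$
The last step uses $U=\tau^2N^2/L^2$ and $K\tau\ge1/(2\epsilon)$.

Sum (23) over the good squares of side $L$, of which there are at most $N^2/L^2$. Apply i) and (24), and add (22). Simultaneously for all $A\in\mathcal A$,
$$-\xi(f_A)\le(c_*/t+C\sqrt\epsilon+o(1))\,U+(t+C\sqrt\epsilon)(\mathcal E(A)+4N)+\Xi.$$
Use this inequality with any $t'\in(0,t)$ in place of $t$, taking $\epsilon$ so small that $t'+C\sqrt\epsilon\le t$. Recall that $\mathcal E(A)\ge0$ and $N=o(U)$. Take expectations and let $\beta\to\infty$. Finally let $\epsilon\to0$ and then $t'\uparrow t$. □
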